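# Isolation Depth: Sharp Rates for Recovering Component Profiles from Noisy Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy measurements of sparse mixtures determine the component profiles in the limit of many samples. This paper asks how fast. The setting is the generative multivariate curve resolution model of Chang and Chen, with fixed Gaussian noise and unknown concentration densities, bounded above and below on a range $[a,b]$. The minimax rate of each profile is set by one combinatorial quantity, its *isolation depth*. For $M$ samples write $\ell_M=\log M/\log\log M$. With a detection floor $a>0$ there are exactly three rates. A component singled out by the maximal supports is recovered at rate $M^{-1/2}$. A component that never occurs without some fixed companion is recovered at rate $\ell_M^{-2}$. Every other component, even one that occurs in pure samples, is recovered at rate
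$$\Bigl(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\Bigr)^{(1+o(1))\ell_M},$$
slower than every power of $M$. These results hold for overcomplete pools under the spark condition. Without a floor, and for linearly independent profiles, finite depth $r$ gives the rate $\ell_M^{-2-2r}$. One estimator attains all these rates without being given the component count or the supports.

## 1 Introduction

A spectrum of a mixture is a weighted sum of a few component profiles, observed with instrument noise. Collecting more spectra does not make any one of them cleaner, but it should make the estimated profiles more accurate. For most finite-dimensional parameters, a hundred times more data gives one more decimal digit. Whether this holds for a component profile turns out to depend on which combinations of components occur.

Chang and Chen (2025) formulate multivariate curve resolution (MCR) as a generative model, gMCR. Each sample draws a small support from a pool of unit-norm profiles, and each active concentration lies between a detection floor and a ceiling. Their Theorem 3(b) shows that a penalized minimum-distance estimator converges to the true process when the noise law is known and every component has an *isolating pair*, two supports that share only that component. The proof is by compactness and gives no rate. The authors advise including pure samples to obtain such pairs.

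This paper determines what an isolating pair is worth. The contributions are as follows.

- **Three rates.** With a positive floor, the local minimax risk of a profile is parametric, subpolynomial, or logarithmic, and the family of supports decides which (Theorem 1). In the middle case the constant in the exponent is exact and depends only on the ratio $b/a$.
- **The role of isolating pairs.** They do not suffice for any polynomial rate (Corollary 1). When concentrations fill their range, they are not needed for consistency.
- **The role of the floor.** Without it, the middle case splits into a ladder of logarithmic rates, with exact exponents for independent profiles (Theorem 2).
- **One estimator.** A weighted moment fit attains every rate at once. Slowly recovered components do not change the rates of the others (Theorem 3).

## 2 Related Work

**When are the profiles determined?** Uniqueness of sparse dictionaries under the spark condition is due to Aharon et al. (2006) and Hillar and Sommer (2015). Garfinkle and Hillar (2019) use the *singleton intersection property*: the supports containing a component intersect in that component alone. Their error bound is linear in a worst-case noise level and does not vanish at fixed noise. In the terms of this paper, their property says that every depth is at least one. Bounded component analysis identifies sources from the geometry of a bounded range (Cruces, 2010), and the treatment of depth zero below uses that principle.

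**How fast are they recovered?** Minimax results for dictionary learning include lower bounds for prescribed coefficient models (Jung et al., 2016) and sharp rates for masked Gaussian codes near a collision of atoms (Peng, 2026). Here the concentration law is an infinite-dimensional unknown, and it causes the slow rates.

Three lines of work in Gaussian deconvolution are closer. González-Sanz et al. (2025) estimate the polynomials vanishing on a latent support at the parametric rate, using debiased moments. That is the mechanism at infinite depth. Brunel et al. (2021) give unmatched logarithmic bounds for convex supports, the analogue of depth zero. The preprint *Local Latent Recovery* (2026) obtains near-polynomial minimax rates for local features of a mixing law with separated parts, without establishing optimal constants in the exponent. It is the closest precedent for the middle case. To our knowledge, neither the classification by supports nor the exact constant has appeared before.

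The statistical arguments follow the method of moment matching and Hermite estimation (Cai and Low, 2011; Wu and Yang, 2020). Polynomial weights that concentrate at a vertex are familiar from polynomial optimization (de Klerk and Laurent, 2020). The form of Lemma 4 was suggested by the criterion for subintegral ring elements of Roberts and Singh (1993); it is proved directly here.

## 3 The Generative MCR Model and Its Designs

Fix $d\ge2$, $k\ge1$, $0\le a<b$, $s_{\min},\theta\in(0,1)$, and a noise level $\sigma>0$. These constants are known. Chang and Chen write $c_{\min},c_{\max}$ for $a,b$. For $A\subseteq[N]$, let $\mathbb R^A$ be the vectors of $\mathbb R^N$ that vanish outside $A$. The *cell* $Q_A$ is the box $[a,b]^A\subset\mathbb R^A$.

**The model.** A process $G=(S,H,f)$ has three parts.

- The *pool* $S$ has unit columns $s_1,\dots,s_N\in\mathbb R^d$. It satisfies the spark condition with margin: $|Sz|\ge s_{\min}|z|$ whenever $z$ has at most $2k$ nonzero entries.
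- The *design* $H$ is a family of nonempty subsets of $[N]$, called supports, each of size at most $k$, with union $[N]$.
- The *concentration law* is a probability measure $\mu=\sum_{A\in H}f_A\,dz$. The term for $A$ lives on $Q_A$, with $|A|$-dimensional Lebesgue measure, and $\theta\le f_A\le1/\theta$.

The data are $M$ independent copies of
$$x=Sz+\sigma\xi,\qquad z\sim\mu,\qquad \xi\sim\mathcal N(0,I_d)\text{ independent of }z.$$
Let $\mathcal G$ be the class of all such processes. The count $N$ is unknown and may exceed $d$. The spark condition gives $|\langle s_i,s_j\rangle|\le1-s_{\min}^2$ for $i\ne j$, so profiles are $\sqrt2\,s_{\min}$-separated and $N$ is bounded on $\mathcal G$.

**Definition 1 (Isolation depth).** For a support $B$ and components $i,j$, set
$$r(B,j)=\min\{|A\setminus B|:A\in H,\ A\supseteq B\cup\{j\}\},\qquad r(i)=\min_{j\ne i}\ \max_{B\in H,\ i\in B}r(B,j),$$
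with $\min\emptyset=\infty$.

In words: tilting $s_i$ toward $s_j$ moves every cell that contains $i$. The movement of cell $B$ can be disguised by changing the density on a cell that contains both $B$ and $j$. The depth counts the extra dimensions this takes, for the worst cell and the easiest direction.

The two extreme values have plain readings. Call a support *maximal* if no other support contains it.

- $r(i)=0$ exactly when some $j\ne i$ belongs to every support containing $i$.
- $r(i)=\infty$ exactly when the maximal supports containing $i$ intersect in $\{i\}$.

For the second, if $r(B,j)=\infty$ then any maximal support containing $B$ omits $j$. Conversely, a maximal $B$ that omits $j$ has $r(B,j)=\infty$. An isolating pair for $i$ implies $r(i)\ge1$.

**The risk.** Fix a process $G_0$ and a radius $0<\epsilon_0\le s_{\min}/4$. Let $\mathcal U$ consist of all $(S,H,f)$ with the count and design of $G_0$, unit profiles within $\epsilon_0$ of those of $G_0$, and densities of total mass one uniformly within $\epsilon_0$ of those of $G_0$. Assume $\mathcal U\subseteq\mathcal G$. This holds for small $\epsilon_0$ when $G_0$ meets the inequalities of the model with room to spare. The local minimax risk of component $i$ is
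$$R_M(i)=\inf_{\hat s}\ \sup_{G\in\mathcal U}\ \mathbb E_G|\hat s-s_i| .$$
Throughout,
$$\ell_M=\frac{\log M}{\log\log M},\qquad \rho=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},$$
and $M\to\infty$ with everything else fixed.

## 4 How Fast a Profile Can Be Known: The Theory

### 4.1 Three Rates Above a Detection Floor

**Theorem 1 (Three rates).** *Let $a>0$.*

*(a) If $r(i)=\infty$, then $R_M(i)\asymp M^{-1/2}$.*

*(b) If $1\le r(i)<\infty$, then $R_M(i)=\rho^{(1+o(1))\ell_M}$.*

*(c) If $r(i)=0$, then $R_M(i)\asymp\ell_M^{-2}$.*

In (a) the profile lies in an intersection of subspaces, and finitely many moments locate those subspaces. In (b) a cell needed to isolate the profile lies in the span of a larger cell. The floor leaves a gap between the two, and the estimator must separate them across that gap. In (c) no cell separates the profile from its companion, and the information is in the position of the cell boundaries.

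The rate in (b) equals $M^{-(\log(1/\rho)+o(1))/\log\log M}$. Its leading constant does not depend on the noise level, the dimension, the pool, or the finite value of the depth.

**Corollary 1 (Pure samples give no polynomial rate).** *Let $a>0$ and $H=\{\{1\},\{2\},\{1,2\}\}$. Both components have isolating pairs, yet $M^{\epsilon}R_M(i)\to\infty$ for $i=1,2$ and every $\epsilon>0$.*

Both depths equal one, so this is Theorem 1(b). The hypotheses on the process in Theorem 3(b) of Chang and Chen hold here. They therefore imply no locally uniform polynomial rate, for any estimator.

### 4.2 What the Floor Contributes

**Theorem 2 (No floor).** *Let $a=0$. Parts (a) and (c) of Theorem 1 remain true. If $1\le r(i)<\infty$, then $R_M(i)\gtrsim\ell_M^{-2-2r(i)}$. If moreover there is $s_*>0$ with $|Sz|\ge s_*|z|$ for all $z\in\mathbb R^N$ and all pools in $\mathcal U$, then*
$$R_M(i)\asymp\ell_M^{-2-2r(i)} .$$

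Without a floor the small cell is a face of the large one. Each dimension between them improves the rate by a factor $\ell_M^{-2}$.

### 4.3 What the First $L$ Moments Determine

Both theorems reduce to statements about moments. Let $\nu$ be the law of $Sz$, and let $m_\alpha(G)=\int y^\alpha\,d\nu$. For two processes define
$$\Delta_L=\max_{|\alpha|\le L}|m_\alpha(G)-m_\alpha(G')|,\qquad D=\|m(G)-m(G')\|_*,\qquad \|m\|_*^2=\sum_\alpha\frac{m_\alpha^2}{(4\sigma^2)^{|\alpha|}\alpha!}.$$

**Proposition 1 (Stability).** *There are constants $C,C_*$ such that, if $G,G'\in\mathcal G$ and $D\le1/C_*$, then $G'$ can be relabeled to have the count and design of $G$, and:*

*(a) $|s_i-s_i'|\le CD$ if $r(i)=\infty$.*

*If in addition $L\ge C_*$ and $\Delta_L\le C_*^{-L}$, then:*

*(b) $|s_i-s_i'|\le CL^{-2}$ for every $i$;*

*(c) $|s_i-s_i'|\le L^C\rho^L$ if $a>0$ and $r(i)\ge1$;*

*(d) $|s_i-s_i'|\le CL^{-2-2r(i)}$ if $a=0$, $1\le r(i)<\infty$, and $|Sz|\ge s_*|z|$ for all $z$. Here the constants also depend on $s_*$.*

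**Proposition 2 (Matching).** *Let $r(i)<\infty$. Put $\Gamma_L=L^{2r(i)}$ if $a=0$ or $r(i)=0$, and $\Gamma_L=L^{2k}\rho^{-L}$ otherwise. There is $c>0$ such that, for every $L\ge1$, some $G'\in\mathcal U$ has the same moments as $G_0$ up to degree $L$, and its $i$th profile differs from that of $G_0$ by at least $c/(L^2\Gamma_L)$.*

The proofs are in Appendices A and B. Appendix C shows that $M$ samples reveal the moments up to degree $(1+o(1))\ell_M$, and derives the theorems.

## 5 One Estimator for Every Design

Let $\mathrm{He}_n$ be the probabilists' Hermite polynomial. Let $\hat m_\alpha$ be the sample mean of $\prod_j\sigma^{\alpha_j}\mathrm{He}_{\alpha_j}(x_j/\sigma)$. Choose $\hat G\in\mathcal G$ with
$$\|\hat m-m(\hat G)\|_*\le\inf_{G'\in\mathcal G}\|\hat m-m(G')\|_*+M^{-1/2}.$$
The choice can be made measurable by taking the first qualifying term of a sequence whose moment vectors are dense in $m(\mathcal G)$.

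**Theorem 3 (Adaptation).** *Uniformly over $G\in\mathcal G$, the estimate $\hat G$ has the true count and design, up to relabeling, with probability $1-O(1/M)$. The expected distance from $s_i$ to the nearest profile of $\hat G$ obeys the upper bounds of Theorems 1 and 2 uniformly over $\mathcal G$. For the last bound of Theorem 2, the uniformity is over pools with the stated constant $s_*$.*

## 6 Discussion

**What the rates establish.** Identifiability does not distinguish a pure sample from a pair of overlapping mixtures, but estimation does. For three components, observing the three binary mixtures gives the parametric rate. Adding any fixed positive fraction of ternary mixtures makes all three rates subpolynomial (Appendix D). This is possible because the samples are unlabeled, so the ternary ones cannot be discarded. For polynomial accuracy, the maximal supports must themselves isolate the components.

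**Scope and open questions.** The results are asymptotic at fixed, known Gaussian noise. At high signal-to-noise ratio the slow terms may matter only at very large $M$. The upper bounds use the two-sided density bounds, while the lower bounds apply to any larger class. The estimator is a statistical benchmark, with no claim of computational efficiency. One case is not settled: for $a=0$, linearly dependent profiles, and $1\le r(i)<\infty$, the results only place the risk between $\ell_M^{-2-2r(i)}$ and $\ell_M^{-2}$.

## A Proof of Proposition 1

Each bound comes from integrating a polynomial against $\nu-\nu'$. Layer I aligns the two processes and removes unwanted cells. Layer II builds polynomials of high degree. Layer III runs the tests.

**Notation.** Primes refer to $G'$. Write $V_A=S\mathbb R^A$, and let $e_l$ be the standard basis vectors. The constants $c,C>0$ depend only on the fixed model constants and may change between lines. For a polynomial, $\|p\|$ is the sum of the absolute values of its coefficients. This norm is submultiplicative, and in degree $L$ an affine substitution with bounded coefficients multiplies it by at most $C^L$. The Chebyshev polynomial is $\mathrm{Ch}_n$. Four facts are used.

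- **(F1)** If $|A|\le2k$ and $g\in\mathbb R^A$, some linear form $v$ on $\mathbb R^d$ with $\|v\|\le C|g|$ satisfies $v(Sz)=\langle g,z\rangle$ on $\mathbb R^A$. The same holds for $S'$. This follows from the spark margin.
- **(F2)** If $\deg p\le L$, then $|\int p\,d\nu-\int p\,d\nu'|\le\|p\|\Delta_L$.
- **(F3)** Unit vectors with $\langle s,s'\rangle\ge0$ satisfy $|s-s'|\le\sqrt2\,\operatorname{dist}(s',\mathbb Rs)$.
- **(F4)** On an interval $I$, a polynomial of degree $n$ satisfies $\sup_I|q'|\le(2n^2/|I|)\sup_I|q|$ (Markov). For fixed $C_0$, $\mathrm{Ch}_n$ is bounded on $[-1-C_0n^{-2},1+C_0n^{-2}]$, uniformly in $n$ (Borwein and Erdélyi, 1995).

### Layer I: aligning the processes (Lemmas 1 and 2)

**Lemma 1 (Alignment).** *For every $\delta>0$ there is $\eta>0$ such that $D\le\eta$ implies that, after relabeling, $N'=N$, $H'=H$, and $\max_l|s_l-s_l'|\le\delta$.*

*Proof. Step 1 (equal laws).* Suppose $\nu=\nu'$. The part $\nu_A$ of $\nu$ coming from cell $A$ is absolutely continuous on $V_A$ and has support $SQ_A$. The spaces $V_A$ are distinct by the spark condition.

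Fix $A\in H$, and delete from $V_A$ every $V_B$ and $V_B'$ that is a proper subspace of it. On what remains, $\nu$ equals $\nu_A$. On the same set, $\nu'$ equals $\nu'_{A'}$ if $V'_{A'}=V_A$ for some $A'\in H'$, and is zero otherwise. Hence such an $A'$ exists, and $SQ_A=S'Q_{A'}$.

Comparing the edges of these parallelotopes shows that their profiles agree up to sign. Their centers are $\frac{a+b}2\sum_{l\in A}s_l$ and $\frac{a+b}2\sum_{l\in A'}s_l'$, so independence forces every sign to be positive. The argument is symmetric in $G$ and $G'$, and every profile belongs to a support. The pools and designs therefore agree up to relabeling.

*Step 2 (compactness).* Take a sequence of counterexamples with $D\to0$. Along a subsequence the counts and designs are constant, the pools converge, and the densities converge weak-$*$ in $L^\infty$. The two limits lie in $\mathcal G$ and have equal moments. Compactly supported laws are determined by their moments, so Step 1 gives a contradiction. ∎

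From now on the conclusion of Lemma 1 holds with a sufficiently small fixed $\delta$. Let $Q_B^+=[\frac{a+b}2,b]^B\subseteq Q_B$.

**Lemma 2 (Weights).** *For each $B\in H$ there is a polynomial $w_B\ge0$, of degree and norm at most $C$, that vanishes on $V_A\cup V_A'$ for every $A\in H$ with $A\not\supseteq B$, and satisfies $w_B(S'z)\ge c$ on $Q_B^+$. For every $g\in\mathbb R^B$ there is a linear form $v$ with $\|v\|\le C$ such that*
$$\int_{Q_B}w_B(S'z)\,v(S'z)\,\langle g,z\rangle\,f_B'\,dz\ge c|g|,\tag{1}$$
*and the integrand is nonnegative.*

*Proof.* For each $A\not\supseteq B$ choose $l\in B\setminus A$. By (F1) there are bounded forms with $\lambda_A(Sz)=\lambda_A'(S'z)=z_l$ on $\mathbb R^{A\cup B}$. They vanish on $V_A$ and $V_A'$ respectively. Put $w_B=\prod_A(\lambda_A\lambda_A')^2$. On $Q_B^+$ we have $\lambda_A'(S'z)\ge b/2$ and $\lambda_A(S'z)\ge b/2-C\delta\ge b/4$.

For $g\ne0$ take $v(S'z)=\langle g,z\rangle/|g|$ on $\mathbb R^B$, and use $\int_{Q_B^+}\langle g,z\rangle^2dz\ge c|g|^2$. For $g=0$ take $v=0$. ∎

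If $B$ is maximal, $w_B$ removes every other cell of both processes.

### Layer II: polynomials of high degree (Lemmas 3 and 4)

**Lemma 3 (Edge kernel).** *Fix an integer $K\ge3$. There is $0<c_0\le\min(1,b-a)$ such that, for every $n\ge1$, some polynomial $\kappa\ge0$ with degree at most $2Kn$ and $\|\kappa\|\le C^n$ satisfies*
$$\kappa(u)\ge\tfrac12\ \text{ for }|u|\le c_0n^{-2},\qquad \kappa(u)\le C(1+n^2|u|)^{-K}\ \text{ for }-n^{-2}\le u\le2b .$$

*Proof.* Put $F(u)=b\,(1-\mathrm{Ch}_n(1-u/b))/(n^2u)=n^{-2}\int_0^1\mathrm{Ch}_n'(1-tu/b)\,dt$. Then $F(0)=1$. On the stated interval, (F4) gives $|F|\le C\min\{1,(n^2|u|)^{-1}\}$ and $|F'|\le Cn^2$. Take $\kappa=F^{2K}$. ∎

For an overcomplete pool, the concentration $z_j$ need not be a linear function of $Sz$. The next lemma expresses a polynomial in $z_j$ as a polynomial in $Sz$ *of the same degree*, at the cost of boundedly many derivative terms. Keeping the degree is what keeps the constant $\rho$.

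**Lemma 4 (Gluing).** *Let $A_1,\dots,A_m\in H$ be distinct, let $j\in[N]$, and let $\tau$ be a univariate polynomial of degree at most $L$. There is a polynomial $p$ on $\mathbb R^d$ with $\deg p\le L$ and $\|p\|\le C^{L+1}\|\tau\|$ such that*
$$p(Sz)=\tau(z_j)\ \text{ on }\mathbb R^{A_1},\qquad p(Sz)=\sum_{h\le C}\gamma_{t,h}(Sz)\,\tau^{(h)}(z_j)\ \text{ on }\mathbb R^{A_t},$$
*where the polynomials $\gamma_{t,h}$ have degree and norm at most $C$.*

*Proof. Step 1 (a generating series).* Write a formal power series on $\mathbb R^d$ as a sum of homogeneous parts, $\Phi=\sum_e\Phi_e$. Call it *tame* if $\|\Phi_e\|\le C^{e+1}/e!$ for all $e$. Tameness is preserved, with a new constant, by sums, products, bounded linear substitutions, deletion of terms, and division by a monomial of bounded degree that divides every term. Only boundedly many such operations occur below.

By (F1) choose bounded forms $\zeta_t$ with $\zeta_t(Sz)=z_j$ on $\mathbb R^{A_t}$. Let $I_t$ be the ideal of power series generated by the linear forms vanishing on $V_{A_t}$. Put $n_t=(2m)^{m-t}$. We show by induction on $t$ that there are a tame $\Phi$ and polynomials $\gamma_1=1,\gamma_2,\dots,\gamma_t$, of bounded degree and norm, with
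$$\Phi\in\gamma_ue^{\zeta_u}+I_u^{\,n_t}\qquad\text{for all }u\le t.\tag{2}$$
For $t=1$ take $\Phi=e^{\zeta_1}$. Now suppose (2) holds at $t-1$, and write $n=n_{t-1}=2mn_t$.

*Step 2 (coordinates).* Use the coordinates dual to the basis formed by $(s_l)_{l\in A_t}$ and an orthonormal basis of $V_{A_t}^\perp$. This change of coordinates and its inverse are bounded. For $u<t$, let $J_u$ be the ideal generated by the coordinates not indexed by $A_u\cap A_t$. These coordinates span the forms vanishing on $V_{A_u\cap A_t}$. Hence $J_u$ contains $I_u$ and $\zeta_u-\zeta_t$.

Each generator $\lambda$ of $J_u$ is a sum of a bounded form in $I_u$ and a bounded form in $I_t$. Indeed, (F1) applied to $A_u\cup A_t$ gives a form that vanishes on $V_{A_u}$ and agrees with $\lambda$ on $V_{A_t}$.

*Step 3 (truncation).* Put $\Psi=\Phi e^{-\zeta_t}$. For $u<t$ we have $\Psi\in\gamma_ue^{\zeta_u-\zeta_t}+J_u^n$. So modulo $J_u^n$, the series $\Psi$ is a polynomial of degree less than $n+\deg\gamma_u$. Let $\gamma_t$ be the part of $\Psi$ of degree less than $n+\max_{u<t}\deg\gamma_u$. Since $J_u^n$ is generated by monomials, every monomial of $\Psi-\gamma_t$ lies in $J_u^n$ for every $u<t$.

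*Step 4 (splitting).* Each such monomial is divisible by a product $\prod_{u<t}g_u$, where $g_u$ is a monomial of degree $2n_t$ in the generators of $J_u$. To see this, remove the factors one at a time; $n=2mn_t$ leaves enough degree at each stage. There are boundedly many such products, so $\Psi-\gamma_t$ is a sum of boundedly many tame multiples of them.

Expanding with Step 2 writes each $g_u$ as a bounded polynomial in $I_u^{n_t}$ plus a bounded polynomial in $I_t^{n_t}$. Therefore
$$\Psi-\gamma_t=\Psi^{(1)}+\Psi^{(2)},\qquad\Psi^{(1)}\in\bigcap_{u<t}I_u^{n_t},\qquad\Psi^{(2)}\in I_t^{n_t},$$
with both terms tame. The series $\Phi-e^{\zeta_t}\Psi^{(1)}=e^{\zeta_t}(\gamma_t+\Psi^{(2)})$ satisfies (2) at $t$.

*Step 5 (the polynomial).* At $t=m$ we obtain a tame $\Phi$ that equals $\gamma_te^{\zeta_t}$ on $V_{A_t}$ for every $t$. Put $p=\sum_{e\le L}\tau^{(e)}(0)\Phi_e$. Tameness gives the norm bound. Let $\gamma_{t,h}$ be the homogeneous parts of $\gamma_t$. On $V_{A_t}$,
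$$\Phi_e=\sum_{h\le e}\gamma_{t,h}\frac{\zeta_t^{e-h}}{(e-h)!},\qquad\text{so}\qquad p=\sum_h\gamma_{t,h}\,\tau^{(h)}(\zeta_t).$$
Since $\gamma_1=1$, both identities follow. ∎

### Layer III: the tests

**Proof of part (a).**

*Step 1 (maximal spans).* Let $A$ be maximal and let $u\perp V_A$ be a unit vector. Put $g=(\langle u,s_l'\rangle)_{l\in A}$, and take $v$ from Lemma 2. The polynomial $w_A(y)v(y)\langle u,y\rangle$ integrates to zero under $\nu$, and to at least $c|g|$ under $\nu'$. Its degree is at most a constant $L_0$. Write $\Delta=\Delta_{L_0}$, so that $\Delta\le CD$. By (F2), $|g|\le C\Delta$. Hence for each $l\in A$ there is $z^A\in\mathbb R^A$ with $|s_l'-Sz^A|\le C\Delta$.

*Step 2 (intersection).* Let $\mathrm{co}(l)$ be the intersection of the maximal supports containing $l$. For two such supports, the spark margin gives $|z^A-z^{A'}|\le C\Delta$. So every coordinate of $z^A$ outside $\mathrm{co}(l)$ is $O(\Delta)$. Fix one $A$, set those coordinates to zero, and take the result as column $l$ of a matrix $T$. Then
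$$Te_l\in\mathbb R^{\mathrm{co}(l)},\qquad|s_l'-STe_l|\le C\Delta,\qquad|Te_l-e_l|\le C(|s_l-s_l'|+\Delta),\tag{3}$$
the last by the spark margin. In particular $T\mathbb R^A\subseteq\mathbb R^A$ for every maximal $A$. By (F3),
$$|s_i-s_i'|\le C\sum_{j\ne i}|T_{ji}|+C\Delta.\tag{4}$$
If $r(i)=\infty$, then $\mathrm{co}(i)=\{i\}$ and the sum vanishes. ∎

In the remaining parts, call a quantity *negligible* if its absolute value is at most $C^L\Delta_L$. The constant $C_*\ge L_0$ is chosen last, so that every negligible quantity below is at most $(\rho/2)^L$. Here $\rho=1$ when $a=0$. Every test polynomial has degree at most $L$ and norm at most $C^L$, so its two integrals differ negligibly. By (3), evaluating such a polynomial at $STz$ instead of $S'z$, for $z$ in a cell, also makes a negligible change.

**Proof of part (b).**

*Step 1 (a test at a vertex).* Fix a maximal $A$ and $l\in A$. Let $\zeta$ be a bounded form with $\zeta(Sz)=z_l$ on $\mathbb R^A$. Let $z^*$ be a vertex of $Q_A$ maximizing $\zeta(S'z)$, and suppose $h=\zeta(S'z^*)-b>0$.

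Let $d_0$ bound $\deg w_A$. Take $\kappa$ from Lemma 3 with $K=d_0+3$ and $n=\lfloor L/C_1\rfloor$, where $C_1$ is a large constant. Each $|z_{l'}-z_{l'}^*|$ is affine on $Q_A$. So by (F1) there is a polynomial $q\ge0$ on $\mathbb R^d$ with
$$q(S'z)=\prod_{l'\in A}\kappa(|z_{l'}-z_{l'}^*|)=:\Pi(z)\qquad\text{on }Q_A .$$
The polynomial $w_A\,q\,(b-\zeta)$ has nonnegative integral under $\nu$. Under $\nu'$, use $b-\zeta(S'z)\le-h+C|z-z^*|$. With $W(z)=w_A(S'z)$ and the density bounds, this gives
$$h\int_{Q_A}W\Pi\le C\int_{Q_A}|z-z^*|\,W\Pi+\text{negligible}.\tag{5}$$

*Step 2 (the two integrals).* Let $\omega$ be the average of $W$ over the corner $\{z\in Q_A:|z-z^*|_\infty\le c_0n^{-2}\}$. Rescale this corner by $n^2$. Equivalence of norms on polynomials of degree at most $d_0$ gives
$$W(z)\le C\omega\,(1+n^2|z-z^*|)^{d_0}\qquad\text{on }\mathbb R^A .$$
Since $W\ge c$ on $Q_A^+$, we get $\omega\ge cn^{-2d_0}$. Lemma 3 now yields
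$$\int_{Q_A}W\Pi\ge c\,\omega\,n^{-2|A|},\qquad\int_{Q_A}|z-z^*|\,W\Pi\le C\omega\,n^{-2}\Bigl(\int_0^\infty\frac{du}{(1+n^2u)^2}\Bigr)^{|A|}=C\omega\,n^{-2-2|A|}.$$
By (5), $h\le CL^{-2}$. The same argument with $\zeta-a$ and a minimizing vertex gives $\min_{Q_A}\zeta(S'z)\ge a-CL^{-2}$.

*Step 3 (rows).* The range of $\zeta(S'z)$ on $Q_A$ has length $(b-a)\sum_{l'\in A}|\zeta(s_{l'}')|$. By (3), $\zeta(s_{l'}')=T_{ll'}+O(\Delta)$. Summing over $l\in A$,
$$\sum_{l,l'\in A}|T_{ll'}|\le|A|+CL^{-2}.\tag{6}$$

*Step 4 (columns).* For $i\in A$ put $t=Te_i\in\mathbb R^A$ and $o_i=\sum_{l\ne i}|t_l|$. By (3) and the choice of $\delta$, $t_i\ge\frac12$ and $|t|_1\le2$. The bound $|\langle s_l,s_i\rangle|\le1-s_{\min}^2$ gives
$$|St|^2\le|t|_1^2-2s_{\min}^2t_io_i\le|t|_1^2-s_{\min}^2o_i .$$
Since $|St|\ge1-C\Delta$ and $|t|_1+|St|\le4$, it follows that $|t|_1\ge1-C\Delta+s_{\min}^2o_i/4$. Sum over $i\in A$ and compare with (6) to get $\sum_{i\in A}o_i\le CL^{-2}$. Every component lies in a maximal support, so (4) finishes the proof. ∎

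By part (b) and (3),
$$|Tz-z|_\infty\le CL^{-2}\qquad\text{on every cell}.\tag{7}$$

**Proof of part (c).**

*Step 1 (the isolating cell).* Fix $j\ne i$. Since $r(i)\ge1$, some support contains $i$ and omits $j$. Choose $B$ maximal under inclusion among such supports. Every support that strictly contains $B$ then contains $j$. Let $A_1,\dots,A_m$ be the maximal supports of $H$ containing $B$, and put $g=(T_{jl})_{l\in B}$.

*Step 2 (the test).* Put $\varphi(u)=(a+b-2u)/(b-a)$ and
$$\tau(u)=u\,\frac{\mathrm{Ch}_n(\varphi(u))}{\mathrm{Ch}_n(\varphi(0))}=u\prod_{e=1}^n\Bigl(1-\frac u{u_e}\Bigr),\qquad n=L-\deg w_B-2 .$$
The roots $u_e$ lie in $[a,b]$, so $\|\tau\|\le(1+1/a)^n$. Since $\varphi(0)=(\rho+\rho^{-1})/2$,
$$\mathrm{Ch}_n(\varphi(0))=\tfrac12(\rho^n+\rho^{-n}).\tag{8}$$
By (F4), $\tau$ and its derivatives of bounded order are at most $L^C\rho^L$ in absolute value on $I=[a-CL^{-2},b+CL^{-2}]$. Take $p$ from Lemma 4 and $v$ from Lemma 2. The test polynomial is $w_B\,v\,p$.

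*Step 3 (other cells).* Cells whose supports do not contain $B$ contribute zero to both integrals. If $A\supsetneq B$, then $j\in A\subseteq A_t$ for some $t$. For $z\in Q_A$, both $z$ and $Tz$ lie in $\mathbb R^{A_t}$, and by (7) their $j$th coordinates lie in $I$. Lemma 4 bounds $|p(Sz)|$ and $|p(STz)|$ by $L^C\rho^L$. The contribution of such a cell to either integral is therefore at most $L^C\rho^L$ in absolute value.

*Step 4 (cell $B$).* For $z\in Q_B$ we have $p(Sz)=\tau(0)=0$. Also $Tz\in\mathbb R^{A_1}$, so $p(STz)=\tau(\langle g,z\rangle)$. By (7), $|\langle g,z\rangle|\le CL^{-2}$. The product in the definition of $\tau$ is thus at least $(1-CL^{-2})^n\ge\frac12$. By (1), this cell contributes at least $c|g|$ under $\nu'$, up to a negligible term.

Comparing the two integrals gives $|T_{ji}|\le|g|\le L^C\rho^L$. This holds for every $j\ne i$, and (4) finishes the proof. ∎

**Proof of part (d).**

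*Step 1 (the claim).* Take $\kappa$ with $K=3$ and $n=\lfloor L/C_1\rfloor$. Choose $C_1$ so large that the tests below have degree at most $L$ and the right side of (7) is at most $c_0n^{-2}$. Fix $j$. For each support $B$ that omits $j$, put $g_B=(T_{jl})_{l\in B}$. We prove by downward induction on $|B|$ that
$$|g_B|\le Cn^{-2-2r(B,j)}+\text{negligible},\tag{9}$$
where $n^{-\infty}=0$.

The pool has a bounded left inverse. So there is a polynomial $p$ with $p(Sz)=z_j\prod_{l\notin B}\kappa(z_l)$ on all of $\mathbb R^N$. Test with $w_B\,v\,p$, where $v$ is given by Lemma 2 for $g_B$.

*Step 2 (cell $B$).* Under $\nu$ the contribution is zero. For $z\in Q_B$ we have $(Tz)_j=\langle g_B,z\rangle$, and $\kappa((Tz)_l)\ge\frac12$ for every $l\notin B$. By (1), the contribution under $\nu'$ is at least $c|g_B|$, up to a negligible term.

*Step 3 (larger cells).* Let $A\supsetneq B$ and $z\in Q_A$. At both $z$ and $Tz$, the product of kernels is at most $C\prod_{l\in A\setminus B}(1+n^2z_l)^{-3}$. Up to negligible terms there are two cases.

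- If $j\in A$, then $z_j$ and $|(Tz)_j|$ are at most $n^{-2}(1+n^2z_j)$. The cell contributes at most $Cn^{-2-2|A\setminus B|}$ in absolute value, and $|A\setminus B|\ge r(B,j)$.
- If $j\notin A$, then $z_j=0$ and $|(Tz)_j|\le C|g_A|$. The cell contributes at most $C|g_A|n^{-2|A\setminus B|}$ in absolute value. The induction hypothesis applies to $A$, and $r(A,j)+|A\setminus B|\ge r(B,j)$.

All other cells contribute zero. This proves (9).

*Step 4 (assembly).* For each $j\ne i$, some support $B\ni i$ has $r(B,j)\ge r(i)\ge1$, and so omits $j$. Thus $|T_{ji}|\le CL^{-2-2r(i)}$, and (4) finishes the proof. ∎

## B Proof of Proposition 2

The proof tilts one profile and repairs the moments by changing densities. It uses two published inequalities for a univariate polynomial $q$ of degree at most $L$. The first is the $L^1$ Markov inequality (Hille et al., 1937),
$$\int_a^b|q'|\le CL^2\int_a^b|q|,\qquad\text{which implies}\qquad\sup_{[a,b]}|q|\le CL^2\int_a^b|q|.\tag{10}$$
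The second is Chebyshev's extremal inequality (Borwein and Erdélyi, 1995). Together with (8), it gives for $a>0$
$$|q(0)|\le\mathrm{Ch}_L(\varphi(0))\sup_{[a,b]}|q|\le\rho^{-L}\sup_{[a,b]}|q|.\tag{11}$$

**Notation.** Write $G_0=(S,H,f)$ and $\|q\|_A=\int_{Q_A}|q|$. Constants may also depend on $\epsilon_0$.

*Step 1 (host cells).* Choose $j$ attaining the minimum in Definition 1. For every support $A\ni i$, choose a support $\bar A\supseteq A\cup\{j\}$ with $|\bar A\setminus A|\le r(i)$. For polynomials $q$ on $\mathbb R^{\bar A}$ of degree at most $L$,
$$\|q\|_A\le C\,\Gamma_L\|q\|_{\bar A}.\tag{12}$$
This is trivial if $\bar A=A$. If $a=0$, apply (10) in each coordinate of $\bar A\setminus A$. If $a>0$, apply (11) to $u\mapsto q(z+u\mathbf 1_{\bar A\setminus A})$ for $z\in Q_A$. This gives $\sup_{Q_A}|q|\le\rho^{-L}\sup_{Q_{\bar A}}|q|$. Then apply (10) in each coordinate of $\bar A$.

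*Step 2 (the tilt).* Put $t=c_1/(L^2\Gamma_L)$ for a small constant $c_1$. Define $S'$ by replacing $s_i$ with
$$s_i'=(s_i+ts_j)/\beta,\qquad\beta=|s_i+ts_j| .$$
Then $ct\le|s_i'-s_i|\le Ct$, where the lower bound uses the spark margin. We have $S=S'U$, where $Ue_i=\beta e_i-te_j$ and $Ue_l=e_l$ for $l\ne i$. The matrix $E=\log U$ has norm $O(t)$ and preserves each $\mathbb R^{\bar A}$.

*Step 3 (its effect on polynomials).* On polynomials of degree at most $L$ on $\mathbb R^{\bar A}$, the operator $Xp(z)=\langle Ez,\nabla p(z)\rangle$ does not raise the degree, and $p\circ U=e^Xp$. By (10), $X$ has operator norm at most $CtL^2$ for $\|\cdot\|_{\bar A}$. Define
$$\Lambda_A(p)=\int_{Q_A}(p\circ U-p)f_A\,dz .$$
By (12),
$$|\Lambda_A(p)|\le C\,\Gamma_L\bigl(e^{CtL^2}-1\bigr)\|p\|_{\bar A}\le Cc_1\|p\|_{\bar A}.$$
By the Hahn–Banach theorem there is a function $h_A$ on $Q_{\bar A}$ with $|h_A|\le Cc_1$ and $\int_{Q_{\bar A}}p\,h_A=\Lambda_A(p)$ for all these $p$.

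*Step 4 (the repair).* For each $A\ni i$, add $h_A$ to the density on cell $\bar A$. Call the resulting measure $\mu'$. The map $U$ fixes every cell that omits $i$ pointwise. Hence
$$\int p\,d\mu'=\int p\circ U\,d\mu\qquad\text{whenever }\deg p\le L .$$
Taking $p=1$ shows that $\mu'$ has mass one. For small $c_1$, the pool $S'$ and the law $\mu'$ define a process $G'\in\mathcal U$. Taking $p(z)=(S'z)^\alpha$ gives $m_\alpha(G')=m_\alpha(G_0)$ for $|\alpha|\le L$. ∎

## C Proofs of Theorems 1–3

Steps 1–3 prove Theorem 3 and the upper bounds. Steps 4 and 5 prove the lower bounds. For fixed $u>0$ and $L\sim u\ell_M$, Stirling's formula gives $L!=M^{u+o(1)}$, while $C^L=M^{o(1)}$.

*Step 1 (moment error).* In one dimension,
$$\sigma^n\mathrm{He}_n(y/\sigma+\xi)=\sum_h\binom nh y^{n-h}\sigma^h\mathrm{He}_h(\xi).$$
Its mean is $y^n$. Its second moment is
$$\sum_h\binom nh^2h!\,\sigma^{2h}y^{2(n-h)}\le n!\,(2\sigma^2)^ne^{y^2/\sigma^2}.$$
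Multiply over coordinates, use $|Sz|\le kb$, and sum over $\alpha$:
$$\mathbb E\|\hat m-m(G)\|_*^2\le2^de^{k^2b^2/\sigma^2}/M .$$
Take $G'=\hat G$. Then $D\le2\|\hat m-m(G)\|_*+M^{-1/2}$, so $\mathbb ED^2\le C/M$.

*Step 2 (Theorem 3).* We have $\Pr(D>1/C_*)=O(1/M)$, and profile errors never exceed $2$. Proposition 1 therefore gives the claim on the count and design. Its part (a) gives expected error $O(M^{-1/2})$ at infinite depth.

Fix $\epsilon\in(0,1)$ and put $L=\lfloor(1-\epsilon)\ell_M\rfloor$. With probability $1-O(M^{-\epsilon/2})$ we have $D\le M^{-1/2+\epsilon/4}$. On that event, for large $M$,
$$\Delta_L\le(1+2\sigma)^L\sqrt{L!}\,D\le M^{-\epsilon/4+o(1)}\le C_*^{-L}.$$
Parts (b)–(d) of Proposition 1 apply. Their bounds are $M^{-o(1)}$, so the complementary event contributes a lower-order term. Take $\epsilon=\frac12$ in (b) and (d), and let $\epsilon\downarrow0$ in (c).

*Step 3 (the local risk).* Let $\hat s$ be the profile of $\hat G$ nearest to the $i$th profile of $G_0$. If $G\in\mathcal U$ and some profile of $\hat G$ lies within $s_{\min}/4$ of $s_i$, then separation forces $\hat s$ to be that profile. Hence $|\hat s-s_i|$ is at most $8/s_{\min}$ times the distance in Theorem 3. This proves the upper bounds on $R_M(i)$.

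*Step 4 (lower bounds at finite depth).* Put $L=\lceil(1+\epsilon)\ell_M\rceil$ and take $G'$ from Proposition 2. The noiseless laws $\nu,\nu'$ of $G_0,G'$ have the same mean. Translate it to zero, so that both lie in the ball of radius $R=2kb$.

Let $P,P'$ be the densities of one sample and let $\phi$ be the noise density. Jensen's inequality gives $P\ge e^{-R^2/2\sigma^2}\phi$. Therefore
$$\chi^2(P',P)\le C\int\frac{(P-P')^2}{\phi}=C\iint e^{\langle y,y'\rangle/\sigma^2}\,d(\nu-\nu')(y)\,d(\nu-\nu')(y')\le C\sum_{n>L}\frac{(R^2/\sigma^2)^n}{n!},$$
because the terms of order at most $L$ vanish. The right side is $M^{-1-\epsilon+o(1)}$. The divergence for $M$ samples, $(1+\chi^2)^M-1$, thus tends to zero, and so does the total variation distance $\mathrm{TV}$. Le Cam's two-point bound gives
$$R_M(i)\ge\tfrac12|s_i-s_i'|\,(1-\mathrm{TV})\ge\frac c{L^2\Gamma_L}.$$
If $a=0$ or $r(i)=0$, this is of order $\ell_M^{-2-2r(i)}$. Otherwise it is $\rho^{(1+\epsilon+o(1))\ell_M}$, and $\epsilon$ is arbitrary.

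*Step 5 (lower bound at infinite depth).* Move $s_i$ on the unit sphere by a distance $cM^{-1/2}$, keeping $\mu$ fixed. By convexity, the Kullback–Leibler divergence for $M$ samples is at most $b^2c^2/(2\sigma^2)$. For small $c$, Pinsker's inequality and the two-point bound give $R_M(i)\gtrsim M^{-1/2}$. ∎

## D A Worked Toy: Three Components

Take $k=3$ and three linearly independent profiles, and write $12$ for the support $\{1,2\}$.

| Design | Depth of each component | Rate with a floor | Rate without a floor |
|---|---|---|---|
| $12,\,13,\,23$ | $\infty$ | $M^{-1/2}$ | $M^{-1/2}$ |
| $1,\,2,\,3,\,123$ | $2$ | $\rho^{(1+o(1))\ell_M}$ | $\ell_M^{-6}$ |
| $12,\,13,\,23,\,123$ | $1$ | $\rho^{(1+o(1))\ell_M}$ | $\ell_M^{-4}$ |
| $123$ | $0$ | $\ell_M^{-2}$ | $\ell_M^{-2}$ |

In the first three rows every component has an isolating pair, and in the last row none does. Depths can also differ within one design. The design $\{1,\,12,\,23\}$ has depths $(1,\infty,0)$, so all three rates of Theorem 1 occur in a single dataset.
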